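# On a Simple Similarity Measure for Case-Based Learning of Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based classifier describes a language by finitely many labeled strings and a similarity measure. Globig, Jantke, Lange, and Sakakibara showed that a single computable measure suffices to represent all languages of any given indexable class. We give a simpler proof: rate two strings by how many languages of the class are enumerated before one tells them apart, and take one string from each of finitely many cells. Nothing is encoded in the cases, and the measure is symmetric. The same argument shows that storing misclassified examples learns the class in the limit. We also give shorter proofs of the same authors' refinements on two-element case bases and on learning by collecting cases and tuning parameters. Finally, we specialize the new measure to containment decision lists.

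## 1 Introduction

In case-based reasoning, a new object is classified by comparing it with stored examples. What such a system can learn is limited by what its similarity measure allows it to express. It is therefore natural to ask whether one measure, fixed before any example arrives, can serve a whole class of targets.

For formal languages, this question has been studied within inductive inference (cf. [Jan92] and [JL93]). It was answered affirmatively in [SJL94] for indexable classes with a decidable finiteness problem, and in [GL94] for all indexable classes. The latter statement is the central theorem of [GJLS97], which contains the two simplest earlier proofs known to us. The first (Theorem 2 there) matches strings to languages by an inductive procedure, and then treats finite and infinite languages by different arguments. The second (Theorem 3 there) re-enumerates the class so that equality becomes decidable, and encodes indices of languages in strings. It shows in addition that two cases suffice. In both proofs, one must find a string on the appropriate side of the target that stands for a whole language.

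Our proof assigns no languages to strings. The first $j+1$ languages of the class cut the set of strings into finitely many cells, and the last of these languages is a union of cells. If strings in a common cell are more similar than strings in different cells, then one case per cell represents that language. A single measure has this property for all $j$ at once. The argument also proves learnability with a fixed measure (Theorem 5 of [GJLS97]), without simulating an auxiliary inference machine.

The ingredients are familiar from other settings. Our measure comes from the classical first-difference metric on binary sequences. In a given metric space, a net at the scale of the margin classifies a sample correctly (cf. [GKN14]), and our cells are mutually-labeling sets in the sense of [DS23]. Storing misclassified examples is Hart's condensed nearest neighbor rule [Har68]. Similarity measures derived from symbolic hypotheses appear in [SS94] and [GW95]. Our contribution is to notice that an enumeration of the class itself supplies a computable measure for which these elementary ideas prove the theorem.

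Two refinements in [GJLS97], Theorems 3 and 9 there, concern case bases of size two and learning by collecting cases and tuning parameters. We prove them in full as well. For these two results the similarity measure is that of [GJLS97], up to numbering, and we claim only shorter proofs. None of our proofs invokes an outside result.

Section 2 fixes notation, and Section 3 treats representability. Sections 4 and 5 deal with the two learning models. Section 6 gives the application, and Section 7 concludes.

## 2 Preliminaries

Let $\Sigma$ be a finite non-empty alphabet. A **language** is a subset of $\Sigma^*$. A language **separates** two strings if it contains exactly one of them. A sequence $(L_j)_{j\in\mathbb N}$ of languages is an **effective enumeration** if "$u\in L_j$" is decidable from $u$ and $j$. A class of non-empty languages is **indexable** if it has an effective enumeration.

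A **similarity measure** is a total computable function $\sigma:\Sigma^*\times\Sigma^*\to\mathbb Q\cap[0,1]$.

Relative to a target language $L$, the **label** of a string is $1$ if the string belongs to $L$, and $0$ otherwise. A string together with its label is a **case**, which is called positive or negative accordingly. An **informant** for $L$ is a sequence $i=(s_0,d_0),(s_1,d_1),\dots$ of cases in which every string occurs. We write $i_x$ for $(s_0,d_0),\dots,(s_x,d_x)$.

## 3 Case-Based Representability

We use the same semantics as [GJLS97].

**Definition 1.** A **case base** $CB$ for $L$ is a finite set of cases. Let $CB^+\subseteq L$ and $CB^-\subseteq\Sigma^*\setminus L$ be its sets of positive and negative strings. For a similarity measure $\sigma$, put

$$L(CB,\sigma)=\{u \mid \exists p\in CB^+\,[\sigma(p,u)>0\ \wedge\ \forall n\in CB^-\ \sigma(p,u)>\sigma(n,u)]\}.$$

We say that $CB$ **represents** $L$ with respect to $\sigma$ if $L(CB,\sigma)=L$. A class is **uniformly case-based representable** if all its members are represented with respect to one and the same measure.

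Here is the main theorem.

**Theorem 1.** *Every indexable class $\mathcal C$ is uniformly case-based representable, even with respect to a symmetric similarity measure.*

*Proof.* Let $(L_j)_{j\in\mathbb N}$ be an effective enumeration of $\mathcal C$ together with all singleton languages. Set $\sigma(u,u)=1$ and, for $u\ne v$,

$$\sigma(v,u)=1-2^{-k},\quad\text{where $k$ is least such that $L_k$ separates $u$ and $v$.}$$

The search for $k$ terminates because the singletons are listed. Thus $\sigma$ is a symmetric similarity measure.

Fix $j$. Put two strings in the same **$j$-cell** if none of $L_0,\dots,L_j$ separates them. There are at most $2^{j+1}$ such cells, and

$$\sigma(v,u)>1-2^{-j}\iff u\text{ and }v\text{ lie in the same $j$-cell.}\tag{1}$$

**Observation.** Let $L$ be a union of $j$-cells, and let $CB$ be a case base for $L$. If the $j$-cell of $u$ contains a string $v$ of $CB$, then $(CB,\sigma)$ classifies $u$ correctly.

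Indeed, $v$ has the same label as $u$, while every case $v'$ with the opposite label lies in another cell. By (1), $\sigma(v,u)$ is positive and exceeds every such $\sigma(v',u)$. So if $u\in L$, then $v$ witnesses $u\in L(CB,\sigma)$. If $u\notin L$, then $v$ prevents every positive case from being a witness.

Now $L_j$ is a union of $j$-cells. Hence one labeled string from each $j$-cell gives a case base that represents $L_j$. $\square$

Note that $1-\sigma$ is an ultrametric, since a language separating $u$ and $w$ separates any third string from one of them. The representation is therefore an ordinary nearest neighbor classifier.

The bound on the size of these case bases depends on $j$. To reduce it to two, we borrow the graded measure from Theorem 3 of [GJLS97]. It turns out to work on the given enumeration, with no preparation.

Let $(L_j)_{j\in\mathbb N}$ be any effective enumeration of $\mathcal C$, and identify strings with natural numbers in length-lexicographic order. Let $\nu(v)$ be the exponent of $2$ in $v+1$, and call $v$ a **name** of the index $\nu(v)$. Every index has infinitely many names. Define

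$$\tau(v,u)=\begin{cases}\frac1{v+2}, & \text{if } L_{\nu(v)} \text{ separates } u \text{ and } v,\\[2pt] 1-\frac1{v+2}, & \text{otherwise.}\end{cases}$$

This is a similarity measure, and all its values are positive.

**Lemma 2.** *Let $v$ be a name of $j$, let $a<v$, and suppose that $L_j$ separates $a$ and $v$. Then $a$ and $v$, with their labels, represent $L_j$ with respect to $\tau$.*

*Proof.* Since $a<v$, every $u$ satisfies $\frac1{v+2}<\tau(a,u)<1-\frac1{v+2}$. Hence $\tau(v,u)>\tau(a,u)$ if $u$ has the label of $v$, and $\tau(v,u)<\tau(a,u)$ if $u$ has the label of $a$. $\square$

**Theorem 3.** *For every indexable class $\mathcal C$ there is a similarity measure with respect to which each language in $\mathcal C$ is represented by two cases.*

*Proof.* Take $\tau$. Any two positive cases represent $\Sigma^*$. If $L_j\neq\Sigma^*$, choose $p\in L_j$, $n\notin L_j$, and a name $v>\max(p,n)$ of $j$. Then $L_j$ separates $v$ from $p$ or from $n$, and Lemma 2 applies. $\square$

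In [GJLS97] the two cases are moreover computable from an index in a suitable enumeration of $\mathcal C\cup\{\Sigma^*\}$. This holds here too. Given $v$, look for an $a<v$ that $L_{\nu(v)}$ separates from $v$. If there is one, list $L_{\nu(v)}$ with the cases $a$ and $v$. Otherwise, list $\Sigma^*$ with two positive cases. By the proof above, every language of $\mathcal C$ is listed.

## 4 Case-Based Learning

We next ask that the cases be found from an informant.

**Definition 2.** Let $\mathcal S$ be an effectively enumerable class of similarity measures. An algorithm **case-based learns $\mathcal C$ with respect to $\mathcal S$** if the following holds for each $L\in\mathcal C$ and each informant $i$ for $L$.

1. On input $i_x$, it outputs a set $CB_x$ of cases occurring in $i_x$ and a program for a measure $\sigma_x\in\mathcal S$.
2. From some $x$ on, the output is constant and $L(CB_x,\sigma_x)=L$.

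In Theorem 1, any string of a cell is as good as any other. A learner therefore need not wait for particular examples.

**Theorem 4.** *Every indexable class $\mathcal C$ is case-based learnable with respect to $\{\sigma\}$ for some symmetric similarity measure $\sigma$.*

*Proof.* Take $\sigma$ from Theorem 1, and start with the empty case base. At step $x$, if the current case base misclassifies one of $s_0,\dots,s_x$, add the first such string with its label. Otherwise, change nothing.

The target is a union of $j$-cells for some $j$. By the Observation, each added string lies in a $j$-cell that contained no case before. So there are at most $2^{j+1}$ additions. The final case base is correct, since a misclassified string would eventually be presented and cause a further addition. $\square$

## 5 Case-Based Learning by Collecting Cases

The learner of Theorem 4 may go back and store an old example. The next model forbids this.

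**Definition 3.** A learner as in Definition 2 learns **by collecting cases** if $CB_{x-1}\subseteq CB_x\subseteq CB_{x-1}\cup\{(s_x,d_x)\}$ for all $x$, where $CB_{-1}=\emptyset$.

Suppose our learner tests only the current string $s_x$, as the algorithm IB2 of [AKA91] does. It then collects cases, and it still makes at most $2^{j+1}$ additions. Its final case base is correct on every string presented after the last addition. So it errs on only finitely many strings, and on none if every string is presented infinitely often.

On arbitrary informants, exact learning by collecting cases with a fixed measure is impossible in general (cf. Theorem 7 of [GJLS97]). The remedy proposed there is to attach weights to cases.

**Definition 4.** For a similarity measure $\rho$, let $\mathcal S[\rho]$ consist of the similarity measures $(v,u)\mapsto\alpha(v)\rho(v,u)$, where the weights $\alpha(v)$ are rational and all but finitely many equal $1$. Learning **by collecting cases and tuning parameters with respect to $\rho$** means learning by collecting cases with respect to $\mathcal S[\rho]$.

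As in [GJLS97], we use the weight $0$ to switch off outdated cases. The target index is found by Gold's identification by enumeration [Gol67].

**Theorem 5.** *Every indexable class $\mathcal C$ is case-based learnable by collecting cases and tuning parameters with respect to some similarity measure.*

*Proof.* Take $(L_j)_{j\in\mathbb N}$ and $\tau$ as in Lemma 2. On input $i_x$, let $j_x$ be the least $j$ such that $j=x$ or $L_j$ agrees with all labels in $i_x$. The learner stores $(s_x,d_x)$ in two situations.

- It is stored as an **anchor** if it is the first case with label $d_x$.
- Otherwise, it is stored as a **key** if $s_x$ is a name of $j_x$, it exceeds an anchor with the opposite label, and no name of $j_x$ is a key yet.

Until there is a key, all weights are $1$. Afterwards, all stored strings get weight $0$, except for the latest key and the anchor with the opposite label. These two, and all unstored strings, have weight $1$. This learner collects cases and uses only measures in $\mathcal S[\tau]$.

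If the target is $\Sigma^*$, only $(s_0,1)$ is ever stored. This hypothesis is correct because $\tau$ is positive.

For any other target, both anchors are eventually stored. The sequence $(j_x)$ is non-decreasing and converges to the least index $j$ of the target. Since $j$ has infinitely many names and all of them are presented, one of them becomes a key. From that step on, $j_x=j$, so the hypothesis never changes again. Cases of weight $0$ have no effect in Definition 1, and the two remaining cases represent $L_j$ by Lemma 2. $\square$

Theorem 4 and Corollary 6 of [GJLS97], which allow any effectively enumerable class of measures, follow at once.

## 6 Application: Case-Based Learning of CDLs

A **containment decision list** (CDL) is a list $(u_0,d_0),\dots,(u_n,d_n)$ of strings and bits in which $u_n$ is the empty string. It accepts $w$ if the first $u_r$ that is a substring of $w$ has $d_r=1$.

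For these languages our measure takes a concrete form. List all strings as $w_0,w_1,\dots$ in length-lexicographic order. Set $\sigma_{\rm sub}(u,u)=1$. For $u\neq v$, set $\sigma_{\rm sub}(v,u)=1-2^{-k}$, where $w_k$ is the first string that is a substring of exactly one of $u$ and $v$. Such a string exists: if $|u|\ge|v|$, then $u$ itself is one.

**Corollary 6.** *The languages accepted by CDLs are representable with respect to $\sigma_{\rm sub}$ and case-based learnable with respect to $\{\sigma_{\rm sub}\}$.*

*Proof.* Let $L_k$ be the set of strings having $w_k$ as a substring. Then (1), and hence the Observation, holds for $\sigma_{\rm sub}$ and the cells of this enumeration. A CDL whose strings are among $w_0,\dots,w_j$ accepts a union of $j$-cells. This is the only property of the target used in the proofs of Theorems 1 and 4. $\square$

## 7 Conclusions

Representability and learnability with a fixed measure follow from one fact: every target is a union of finitely many cells, and one stored case settles its whole cell. The proof needs no matching of strings to languages, no re-enumeration with decidable equality, and no distinction between finite and infinite targets. It also yields more, since the measure comes from an ultrametric and the learner merely stores its mistakes. Strings serve as codes for languages only in the two refinements, both of which reduce to the single inequality in Lemma 2.
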